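\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Proof of the Three Quantization Regimes\\ for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\noindent\textbf{Abstract.}
Ou, Schenkel, and B\"olcskei showed that the minimax error of ReLU networks of width $W$, depth $L$, and weight precision $b$ on Lipschitz functions passes through three regimes as $b$ grows. We give a short proof of their theorem over its full parameter range. The network is built directly from quantized weights, using one lemma for storage and one for decoding. No network is rounded or converted into another, and a single construction covers all three regimes. The proof also shows that the base of the exponential decay under low precision can be any number in $(1,2)$, whereas no base above $2$ is possible.
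\end{minipage}
\end{center}

\section{Introduction}

How well can a ReLU network approximate a $1$-Lipschitz function on $[0,1]$ when its width $W$, its depth $L$, and the precision $b$ of its weights are prescribed independently? The main theorem of Ou, Schenkel, and B\"olcskei \cite[Theorem~5.1]{OSB} bounds the error by a constant times
\[
\alpha^{-Lb},\qquad (W^2Lb)^{-1},\qquad\text{or}\qquad (W^2L^2\log W)^{-1},
\]
for some $\alpha>1$, with transitions at $b$ of order $(\log W)/L$ and of order $L\log W$. Our purpose is to prove this theorem by a short and self-contained argument.

The original proof begins with a network with real weights in $[-1,1]$. Building it takes a general interpolation theorem for piecewise linear functions, bit extraction, localization, median smoothing, and a transformation that reduces weight magnitudes. This network is rounded by means of a perturbation estimate and then simulated by a deeper network of lower precision. A separate reduction handles the smallest values of $b$. Recently, Nagler \cite{Nagler} extended the real-weight result to H\"older classes and simplified several of its components, including the interpolation theorem. To reach the three regimes from that result, one still needs the rounding, the simulation, and the final reduction.

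We dispense with these three steps, and also with the interpolation theorem, the separate localization network, and the magnitude transformation. Three observations make this possible. First, we describe the target by a bit string and cut the string into blocks so short that each fits into \emph{one} weight. Second, the network needs only partial sums of a list of $b$-bit numbers. An elementary identity, \eqref{eq:column} below, computes the partial sums of $n^2$ such numbers in width $O(n)$ and constant depth, with the numbers themselves serving as weights. Third, the only quantities that must be multiplied by large factors are a few scalars, and this can be done by adding copies. The three regimes then reflect three constraints: $L$ layers can scale the output down by about $2^{-Lb}$, a weight holds about $b$ bits, and $L$ layers can decode about $L\log W$ bits.

The other ideas we use are known. Describing Lipschitz functions by bit strings goes back to Kolmogorov and Tikhomirov \cite{KT}. Bit extraction comes from \cite{BMM,BHLM}, and its use on a coarse and a fine grid from \cite{Y18,SYZ22}. Leaving digits unused to make extraction stable is an idea of \cite{SS}, employed in \cite{OSB,Nagler}. Our dictionary of short strings is a form of Yarotsky's cache \cite{Y17}, and combining it with stored block counts resembles Jacobson's rank data structure \cite{Jacobson}. Storage of $n^2$ real values in width $O(n)$ appears in \cite{SYZ19,DDFHP}, amplification by copying neurons in \cite[Appendix~H]{OSB}, and the median of three shifted networks in \cite{LSYZ}. The proof of the upper bounds invokes no result from these works.

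\medskip
\noindent\textit{Notation.} We write $\N=\{1,2,\dots\}$ and $\rho(u)=\max\{u,0\}$, with $\rho$ acting on vectors entry by entry. Logarithms are to base $2$. The constants implied by $O(\cdot)$ are absolute.

\subsection{Key definitions and outline}

We work in the setting of \cite{OSB}. Let $H^1([0,1])$ be the set of $1$-Lipschitz functions $f:[0,1]\to[-1,1]$.

\begin{definition}
A network of depth $k$ is a composition $T_k\circ\rho\circ\dots\circ\rho\circ T_1$ with affine maps $T_i:\R^{N_{i-1}}\to\R^{N_i}$. Its width is $\max_iN_i$, and its weights are the entries of the matrices and bias vectors of the $T_i$. For $W,L,b\in\N$, let $\mathcal{R}^1_b(W,L)$ be the set of functions $\R\to\R$ realized with width at most $W$, depth at most $L$, and weights in $(-4,4)\cap2^{-b}\Z$. The minimax error is
\[
\A(W,L,b):=\sup_{f\in H^1([0,1])}\ \inf_{\phi\in\mathcal{R}^1_b(W,L)}\|f-\phi\|_{L^\infty([0,1])}.
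\]
\end{definition}

Section~\ref{sec:lower} recalls the lower bounds. Section~\ref{sec:upper} contains the construction, and Section~\ref{sec:regimes} deduces the theorem from it. The two lemmas on which the construction rests are proved in Appendices~\ref{app:storage} and~\ref{app:decoding}.

\section{Lower Bounds on the Minimax Error}\label{sec:lower}

For completeness, we condense the arguments of \cite[Section~2]{OSB}. As there, one of the three bounds relies on \cite[Eq.~(2)]{BHLM}: for a fixed ReLU architecture with $P$ weights and $L$ layers, the signs of the realized functions form a class of VC dimension $O(PL\log P)$. Nothing in this section is needed for the upper bounds.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ such that, for all $W,L,b\in\N$ with $L\ge2$,
\[
\A(W,L,b)\ge c\max\bigl\{2^{-Lb},\ (W^2Lb)^{-1},\ (W^2L^2\log(WL))^{-1}\bigr\}.
\]
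\end{proposition}

\begin{proof}
Write $\A=\A(W,L,b)$. At the input $0$, the outputs of the $i$-th layer lie in $2^{-ib}\Z$, by induction on $i$. The constant target $2^{-Lb-1}$ therefore gives $\A\ge2^{-Lb-1}$.

For the other bounds we may assume $\A\le1/2$. Take $N=\lceil1/(4\A)\rceil$ points of $[0,1]$ with spacing $4\A$. Every assignment of the values $\pm2\A$ to these points extends to a function in $H^1([0,1])$, so $\mathcal{R}^1_b(W,L)$ produces all $2^N$ sign patterns on them. There are at most $LW^L$ architectures, each with at most $2W^2L$ weights, and each weight has at most $2^{b+3}$ possible values. Hence $N=O(W^2Lb)$. Moreover, by padding with zeros and using $u=\rho(u)-\rho(-u)$, all these networks fit into one architecture of width $2W$ and depth $L$. The VC bound gives $N=O(W^2L^2\log(WL))$. Since $\A\ge1/(4N)$, the claim follows.
\end{proof}

\section{A Direct Construction with Quantized Weights}\label{sec:upper}

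Fix integers $b\ge1$ and $n\ge4$. We call a map \emph{computable in $k$ layers} if it is realized by a network of depth at most $k$, width $O(n)$, and weights in $[-1,1]\cap2^{-b}\Z$. Hidden neurons may omit the activation: the identity $u=\rho(u)-\rho(-u)$ removes all such neurons at once, at most doubling the width and preserving the depth and the weight constraint. We can therefore copy values, carry them forward, and compose networks. Under composition, depths add and the width is the maximum of the widths. Every loop below passes only a bounded number of scalars from one round to the next, so the width does not grow with the number of rounds.

The following operations will be used freely.
\begin{enumerate}
\item The map $u\mapsto(u,2u,\dots,nu)$ takes two layers: make $n$ copies of $u$ and form their partial sums. Starting from the constant $1$, we obtain $1,\dots,n$ and then $n,2n,\dots,n^2$ in $O(1)$ layers.
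\item Multiplying a scalar by an arbitrary $\ell\in\N$ takes $O(\ell)$ layers, by repeated addition.
\item The functions $\min\{u,v\}=u-\rho(u-v)$, $\max\{u,v\}=u+\rho(v-u)$, and
\[
\chi(u):=\rho(4u+1)-\rho(4u)\in[0,1]
\]
can be applied to $O(n)$ arguments simultaneously in $O(1)$ layers.
\end{enumerate}
Call $y\in\R$ \emph{good} if $y-\lfloor y\rfloor\le3/4$. Since $\chi$ vanishes on $(-\infty,-1/4]$ and equals $1$ on $[0,\infty)$,
\begin{equation}\label{eq:step}
\chi(y-k)=1_{k\le y}\qquad\text{for good $y$ and all $k\in\Z$.}
\end{equation}

The first lemma stores a slowly varying sequence.

\begin{lemma}[Storage]\label{lem:storage}
Let $\ell\in\N$ and $a_{-1}=0$. Suppose that $a_j\in2^{-b}\Z$ and $|a_j-a_{j-1}|\le1$ for $0\le j<n^2\ell$. Then some map computable in $O(\ell)$ layers sends every good $y\in[0,n^2\ell)$ to $a_{\lfloor y\rfloor}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:storage}.
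\end{proof}

For a bit string $\theta=(\theta_1,\dots,\theta_k)$, define
\begin{equation}\label{eq:path}
P_\theta(t):=\sum_{i=1}^k\theta_i\bigl(\rho(t-i+1)-\rho(t-i)\bigr).
\end{equation}
This function interpolates the partial sums $P_\theta(j)=\theta_1+\dots+\theta_j$ linearly, and is constant for $t\le0$ and for $t\ge k$. If $\eta=(\theta_{d+1},\dots,\theta_{d+s})$ is a substring, then
\begin{equation}\label{eq:substring}
P_\theta(d+t)=P_\theta(d)+P_\eta(t),\qquad 0\le t\le s.
\end{equation}
The second lemma recovers the entire function $P_\theta$ from a single number.

\begin{lemma}[Decoding]\label{lem:decoding}
Let $s,m\in\N$ with $4^s\le n$, and put $K=sm$. There is a map $F:\R^2\to\R$, computable in $O(m)$ layers, such that every $\theta\in\{0,1\}^K$ has a code $z\in[0,1]\cap2^{-(2K-1)}\Z$ with $F(z,t)=P_\theta(t)$ for all $t\in\R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decoding}.
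\end{proof}

We now combine the two lemmas.

\begin{proposition}\label{prop:upper}
There are absolute constants $C_0\in\N$ and $C_1>0$ such that, for all $W,L,b,\ell\in\N$ with $W\ge4C_0$ and $L\ge C_0\ell$,
\[
\A(W,L,b)\le C_1\max\Bigl\{2^{-b(L-C_0\ell)},\ \frac1{W^2\ell\min\{b,\ell\log W\}}\Bigr\}.
\]
\end{proposition}

\begin{proof}
We leave $n\ge4$ free until Step~4. Put $\beta=\lceil b/2\rceil$ and
\[
s=\min\{\beta,\lfloor\tfrac12\log n\rfloor\},\qquad
m=\min\{\ell,\lfloor\beta/s\rfloor\},\qquad K=sm,\qquad M=n^2\ell.
\]
Then $s,m\ge1$, $4^s\le n$, and $K\le2K-1\le b$. If $m=\lfloor\beta/s\rfloor$, then $K\ge\beta/2$. Otherwise $m=\ell$ and $s<\beta$, so $K=\ell\lfloor\frac12\log n\rfloor$. In both cases,
\begin{equation}\label{eq:K}
K\ge\tfrac14\min\{b,\ell\log n\}.
\end{equation}
Let $k\ge0$ be an integer with $h:=2^{-k}\ge2/(MK)$, and let $f\in H^1([0,1])$. We approximate $f$ with error at most $2h$.

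\medskip
\noindent\textbf{Step 1: From $f$ to a bit string.}
Set $g(x)=f(x)+x+1$ on $[0,1]$. Extend $g$ continuously so that it is zero on $(-\infty,-1]$, affine on $[-1,0]$, and constant on $[1,\infty)$. As $g(0)\in[0,2]$, the function $g$ is nondecreasing and $2$-Lipschitz. Fix a shift $\sigma\in\{0,\frac14,\frac12\}$ and define
\[
G(t)=\frac1h\,g\Bigl(\frac{t/K-\sigma}{M}-1\Bigr).
\]
Then $G$ is nondecreasing and $1$-Lipschitz, with $G(0)=0$. The numbers
\[
\theta_i=\lfloor G(i)\rfloor-\lfloor G(i-1)\rfloor,\qquad 1\le i\le3MK,
\]
are therefore bits, and $P_\theta(i)=\lfloor G(i)\rfloor$. For $0\le i<3MK$, both $G$ and $P_\theta$ stay within $1$ of $G(i)$ on $[i,i+1]$. For $x\in[0,1]$, put $y=M(x+1)+\sigma\in[0,3M)$. Since $G(Ky)=g(x)/h$, we obtain
\begin{equation}\label{eq:error}
|P_\theta(Ky)-g(x)/h|\le2.
\end{equation}

\medskip
\noindent\textbf{Step 2: Exact evaluation for good $y$.}
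Cut $\theta$ into $3M$ consecutive blocks of length $K$, and let $z_0,\dots,z_{3M-1}$ be their codes from Lemma~\ref{lem:decoding}. By \eqref{eq:substring},
\begin{equation}\label{eq:evaluate}
P_\theta(Ky)=P_\theta(Kj)+F\bigl(z_j,K(y-j)\bigr),\qquad j=\lfloor y\rfloor.
\end{equation}
Each of the three sequences
\[
a_j=j,\qquad a_j=2^{-K}P_\theta(Kj),\qquad a_j=z_j\qquad(0\le j<3M)
\]
lies in $2^{-b}\Z$, starts in $[0,1]$, and has increments of absolute value at most $1$. Lemma~\ref{lem:storage}, with $3\ell$ in place of $\ell$, retrieves their values at $j=\lfloor y\rfloor$ when $y$ is good.

The multiplications by $M=n\cdot n\cdot\ell$, by $K=s\cdot m$, and by $2^K=(2^s)^m$ take $O(\ell)$ layers, because $s\le2^s\le n$ and $m\le\ell$. A nonzero $\sigma$ is obtained by halving the constant $1$ once or twice. Thus \eqref{eq:evaluate} yields a map $\phi_\sigma$, computable in $O(\ell)$ layers, with $\phi_\sigma(x)=P_\theta(Ky)$ whenever $x\in[0,1]$ and $y$ is good.

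\medskip
\noindent\textbf{Step 3: All inputs.}
Modulo $1$, the numbers that are not good form an open interval of length $1/4$. For each $x\in[0,1]$, at least two of the three shifts therefore make $y$ good, and by \eqref{eq:error} the corresponding values $\phi_\sigma(x)$ are within $2$ of $g(x)/h$. The median of three numbers lies between any two of them. Hence
\[
\phi(x):=h\operatorname{med}\bigl(\phi_0(x),\phi_{1/4}(x),\phi_{1/2}(x)\bigr)-x-1
\]
satisfies $|\phi-f|\le2h$ on $[0,1]$. The median takes $O(1)$ layers, as
\[
\operatorname{med}(u,v,w)=\max\bigl\{\min\{u,v\},\min\{\max\{u,v\},w\}\bigr\}.
\]
Multiplication by $h=2^{-k}$ takes $\lceil k/b\rceil$ layers with weights in $\{2^{-1},\dots,2^{-b}\}$. Altogether, $\phi$ has width at most $C_0n$ and depth at most $C_0\ell+\lceil k/b\rceil$, for an absolute constant $C_0\in\N$.

\medskip
\noindent\textbf{Step 4: Choice of $n$ and $k$.}
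Take
\[
n=\lfloor W/C_0\rfloor\ge4,\qquad k=\min\{\lfloor\log(MK/2)\rfloor,\ b(L-C_0\ell)\}\ge0.
\]
Then $h\ge2/(MK)$, the function $\phi$ belongs to $\mathcal{R}^1_b(W,L)$, and
\[
h\le\max\{2^{-b(L-C_0\ell)},\ 4/(n^2\ell K)\}.
\]
The claim follows from \eqref{eq:K}, $W=O(n)$, and $\log W=O(\log n)$.
\end{proof}

\section{The Three Regimes}\label{sec:regimes}

It remains to determine which term of the upper bound is the largest.

\begin{theorem}\label{thm:main}
Let $\alpha\in(1,2)$ and $E=2/\log\alpha$. There are constants $C,D$, depending only on $\alpha$, such that all $W,L,b\in\N$ with $W,L\ge D$ satisfy $E(\log W)/L<L\log W$ and the following bounds.
\begin{enumerate}
\item \textup{(Under-quantization)} If $b<E(\log W)/L$, then
\[
\A(W,L,b)\le C\alpha^{-Lb}.
\]
\item \textup{(Proper quantization)} If $E(\log W)/L\le b<L\log W$, then
\[
\A(W,L,b)\le C(W^2Lb)^{-1}.
\]
\item \textup{(Over-quantization)} If $b\ge L\log W$, then
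\[
\A(W,L,b)\le C(W^2L^2\log W)^{-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha=2^{1-2\varepsilon}$, where $0<\varepsilon<1/2$, and put $D=\max\{4C_0,C_0/\varepsilon,E\}$. Then $L^2>E$, which gives the first assertion. The integer $\ell=\lfloor\varepsilon L/C_0\rfloor\ge1$ satisfies $\ell\ge\varepsilon L/(2C_0)$ and
\[
2^{-b(L-C_0\ell)}\le2^{-(1-\varepsilon)Lb}=\alpha^{-Lb}\,2^{-\varepsilon Lb}\le\frac{\alpha^{-Lb}}{\varepsilon Lb}.
\]
Proposition~\ref{prop:upper} therefore gives
\[
\A(W,L,b)\le C\max\Bigl\{\frac{\alpha^{-Lb}}{Lb},\ \frac1{W^2Lb},\ \frac1{W^2L^2\log W}\Bigr\}.
\]
The first term exceeds the second exactly when $b<E(\log W)/L$. The second exceeds the third exactly when $b<L\log W$. This proves all three bounds.
\end{proof}

The choice $\alpha=\sqrt2$ makes all constants absolute and gives \cite[Theorem~5.1]{OSB}, with $E_{2,1}=1$ and $E_{2,2}=4$ in the notation used there. Comparison with Proposition~\ref{prop:lower} yields the following picture.

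\begin{enumerate}
\item Under low precision, the error lies between $c\,2^{-Lb}$ and $C\alpha^{-Lb}$. The supremum of the admissible bases is thus exactly $2$. The proof in \cite{OSB} provides a base close to $1$.
\item Under proper quantization, the error is of exact order $(W^2Lb)^{-1}$, the reciprocal of the number of stored bits. This is the memory optimality established in \cite{OSB}.
\item Under high precision, the two bounds differ by a factor of order $\log(WL)/\log W$, as they do in \cite{OSB}. Since all our weights lie in $[-1,1]$, the real-weight result \cite[Theorem~3.1]{OSB}, on which the original proof is built, follows as well.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:storage}}\label{app:storage}

We have $a_{\lfloor y\rfloor}=\sum_{0\le k\le y}c_k$ with $c_k=a_k-a_{k-1}$. By treating the positive and negative parts of the $c_k$ separately and subtracting the results, we may assume $c_k\in[0,1]\cap2^{-b}\Z$. It suffices to compute, in $O(1)$ layers, sums of the form
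\[
S(y)=\sum_{k=0}^{n^2-1}c_k1_{k\le y}\qquad\text{for all good }y\in\R.
\]
Indeed, we can then process the $c_k$ in $\ell$ consecutive groups of size $n^2$. Each round adds the contribution of one group to a running total and replaces $y$ by $y-n^2$, which is again good.

Compute $\chi_j=\chi(y-jn)$ for $0\le j\le n$, and then
\[
r=y-n\sum_{j=1}^n\chi_j,\qquad
U_i=\sum_{j=0}^{n-1}c_{jn+i}\,\chi_j,\qquad
V_i=\sum_{j=0}^{n-1}c_{jn+i}\,\chi_{j+1}\qquad(0\le i<n).
\]
This takes $O(1)$ layers, with the $c_k$ as weights. We claim that
\begin{equation}\label{eq:column}
\sum_{j=0}^{n-1}c_{jn+i}\,1_{jn+i\le y}=\min\{U_i,\ V_i+\chi(r-i)\}.
\end{equation}
If $y<0$ or $y\ge n^2$, then by \eqref{eq:step} both $U_i$ and $V_i$ equal the left side, and the claim follows from $\chi\ge0$. Otherwise let $p=\lfloor y/n\rfloor$. Now \eqref{eq:step} gives $r=y-pn$ and
\[
V_i=\sum_{j<p}c_{jn+i},\qquad U_i=V_i+c_{pn+i},\qquad\chi(r-i)=1_{pn+i\le y}.
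\]
As $0\le c_{pn+i}\le1$, the minimum in \eqref{eq:column} is $V_i+c_{pn+i}1_{pn+i\le y}$, as claimed. Summing \eqref{eq:column} over $i$ produces $S(y)$ in $O(1)$ further layers. \qed

\section{Proof of Lemma~\ref{lem:decoding}}\label{app:decoding}

Put $q=4^s\le n$, and let $\omega$ be the concatenation of all bit strings of length $s$. Its length is $s2^s\le q/2$, so \eqref{eq:path} shows that $P_\omega$ is computable in $O(1)$ layers.

Cut $\theta$ into $m$ consecutive pieces $\eta_0,\dots,\eta_{m-1}$ of length $s$. Each $\eta_p$ equals $(\omega_{d_p+1},\dots,\omega_{d_p+s})$ for some integer $0\le d_p\le q/2-1$. By \eqref{eq:path} and \eqref{eq:substring},
\begin{equation}\label{eq:dictionary}
P_\theta(t)=\sum_{p=0}^{m-1}P_{\eta_p}(t-ps)
=\sum_{p=0}^{m-1}\Bigl[P_\omega\bigl(d_p+\min\{\rho(t-ps),s\}\bigr)-P_\omega(d_p)\Bigr].
\end{equation}
We use the positions $d_p$ as digits in base $q$. Set
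\[
w_p=\sum_{i=p}^{m-1}d_iq^{p-i},\qquad z=2w_0/q.
\]
Then $0\le w_p-d_p\le(q/2-1)/(q-1)<1/2$. Consequently $w_p$ is good, $\lfloor w_p\rfloor=d_p$, and $z\in[0,1]$. Also $z\in2q^{-m}\Z=2^{-(2K-1)}\Z$. By \eqref{eq:step}, the digits are recovered from $z$ through
\[
w_0=\frac q2\,z,\qquad d_p=\sum_{i=1}^q\chi(w_p-i),\qquad w_{p+1}=q(w_p-d_p).
\]
The network $F$ runs this recursion for $p=0,\dots,m-1$. It carries $w_p$, $t-ps$, and a running total, to which round $p$ adds the $p$-th term of \eqref{eq:dictionary}. Each round takes $O(1)$ layers, and its weights do not depend on $\theta$. \qed

\end{document}
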